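\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\def\cP{{\cal P}}
\def\cV{{\cal V}}
\def\cX{{\cal X}}
\def\Bn{\mathfrak{B}_n}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\Range{\textup{Ran}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the deterministic oracle complexity of the dual Birkhoff projection problem and of the generalized Jacobian of the projector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic methods that project an $n\times n$ matrix onto the Birkhoff polytope by evaluating the dual function, its gradient and its generalized Hessian. We prove that every such method needs $\Omega(n/\log n)$ evaluations in the worst case to find the dual solution exactly, or to approximate a generalized Jacobian of the projector within $0.4$ in the operator norm. The bound is optimal up to the logarithm, since $n$ gradients reveal any matrix with entries in $[-1,1]$. The hard instances are nondegenerate and strictly complementary, and their dual Hessians have condition number at most four near the solution. For methods that do not use function values, we show that the error at the $j$th evaluation can be $n^{-O(j)}$ or larger throughout the first $\Omega(n/\log n)$ evaluations. Among these methods, the gradient method is therefore optimal on such instances up to a factor $\log n$, until it becomes as cheap to read the whole matrix. The same error bound holds for the semismooth Newton-CG method of Li, Sun and Toh, started at the origin with Armijo parameter at most $1/4$.
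\end{abstract}

\noindent\textbf{Keywords:} Doubly stochastic matrix, Newton's method, generalized Jacobian, oracle complexity

\noindent\textbf{AMS subject classifications:} 90C20, 90C60, 49M15, 68Q17.

\section{Introduction}

Let $e\in\Re^n$ have all its entries equal to one, and let
\[
\Bn:=\{X\in\Re^{n\times n}\mid Xe=e,\ X^Te=e,\ X\ge0\}
\]
be the Birkhoff polytope. This paper concerns the information needed to compute the Euclidean projection $\Pi_{\Bn}(G)$ of a matrix $G$ by a dual method, and to differentiate it. With $\cB X:=(Xe;X^Te)$ and $b:=(e;e)$, one has $\Pi_{\Bn}(G)=(G+\cB^*\bar y)_+$, where $\bar y$ solves
\begin{equation}\label{eq:dual}
\min\Big\{\varphi(y):=\frac12\norm{(G+\cB^*y)_+}^2-\inprod{b}{y}-\frac12\norm{G}^2\ \Big|\ y\in\Range(\cB)\Big\}.
\end{equation}

Li, Sun and Toh \cite{LST} solve \eqref{eq:dual} by a semismooth Newton-CG method called {\sc Ssncg1}. From its output they obtain a generalized Jacobian of $\Pi_{\Bn}$ in the sense of Han and Sun \cite{HS}, which they call the HS-Jacobian. They establish superlinear convergence under constraint nondegeneracy, and they point to finite termination results for piecewise affine equations such as \cite{FK}. In their experiments, 12 to 18 iterations give a residual of $10^{-15}$ for $n$ between $1{,}000$ and $32{,}000$. Hu, Im, Li and Wolkowicz \cite{HILW} and Ding, Feng and Li \cite{DFL} later obtained fast local convergence without nondegeneracy. These convergence rates are asymptotic and do not say when the fast phase begins. One may thus hope that some use of generalized Hessians reaches accuracy $\epsilon$ after $\log\log(1/\epsilon)$ steps plus a slowly growing function of $n$, at least on nondegenerate and well-conditioned problems.

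The lower bounds that we know of do not exclude this. Following an observation of Nemirovski and Yudin \cite{NY}, Arjevani and Shamir \cite[Theorem 1]{AS} showed that Hessians do not improve the linear worst-case rate on general smooth strongly convex functions; see \cite{ASS} for Lipschitz continuous Hessians. Their hard function is flattened around the points that the method queries. In \eqref{eq:dual}, by contrast, the direction and the size of every possible jump of the Hessian are known in advance, and only the offsets $G_{ij}$ are unknown. Lower bounds on the number of cost entries that a transport algorithm must inspect, as in \cite{MOT}, do not apply either, since one gradient aggregates all $n^2$ entries. Closest in spirit is the polynomial lower bound of Assadi, Chen and Khanna \cite{ACK} on the number of streaming passes for weighted minimum $s$--$t$ cut. It assumes a memory of $o(n^2)$ bits, whereas a generalized Hessian of $\varphi$ displays an entire $n\times n$ sign pattern.

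We show that the hope fails for all deterministic methods that learn about $G$ by evaluating $\varphi$, $\nabla\varphi$ and the generalized Hessian, even if each evaluation also returns $n$ chosen entries of $G$. Such a method needs $\Omega(n/\log n)$ evaluations to find $\bar y$, or to approximate the HS-Jacobian within $0.4$. Since the matrix can be read row by row with $n$ gradients, no such finite termination scheme improves on doing so by more than a factor $O(\log n)$. The instances are nondegenerate and strictly complementary, and the Hessians have condition number at most four on a ball around $\bar y$ that contains the origin. We also bound the error at the $j$th evaluation from below, for $j=O(n/\log n)$. The bound is $2^{-O(n^6j)}$ in general, and $n^{-O(j)}$ when function values are not used. The latter also applies to {\sc Ssncg1} started at the origin with Armijo parameter at most $1/4$. These are worst-case statements for large $n$. They count evaluations and not arithmetic operations, and they do not cover steps that scan $G$ in other ways, such as the extreme point corrections of \cite{HILW,DFL}.

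Our instances encode a chain of pointers \cite{NW} on geometrically decreasing scales, a device used for flows and cuts in \cite{GSS,ACK}. An adversary redirects the pointers by perturbations that leave all earlier answers unchanged, as is customary for resisting oracles \cite{NY} and cut queries \cite{GPRW}. The main new ingredient is an identity for sums of positive parts, Lemma \ref{lem:identity}. It lets all the pointers share the same rows of $G$ without disturbing one another, so that a pointer with $\Theta(n)$ possible values takes only $O(\log n)$ further rows and columns.

Section \ref{sec:oracle} describes the oracles and gives the upper bounds. Section \ref{sec:family} constructs the matrices and solves their projection problems. Section \ref{sec:perturb} studies the perturbations that an oracle cannot see, and Section \ref{sec:lower} proves the lower bounds. The final section lists what remains open.

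We write $Z_+$ for the entrywise positive part of $Z$ and $\norm{\cdot}$ for the Euclidean or Frobenius norm. A dual vector is split as $y=(u;v)$, so that $(\cB^*y)_{ij}=u_i+v_j$, and $\Range(\cB)=\{y\mid e^Tu=e^Tv\}$. We call $u_i$ and $v_j$ the multipliers of row $i$ and column $j$. Throughout, $n$ is larger than a suitable absolute constant. No attempt is made to optimize constants.

\section{Local information about the dual problem}\label{sec:oracle}

A \emph{call} consists of a point $y\in\Range(\cB)$ and at most $n$ positions in the matrix. The \emph{derivative oracle} returns
\[
\nabla\varphi(y)=\cB(G+\cB^*y)_+-b,\qquad {\rm sign}(G+\cB^*y)\in\{-1,0,1\}^{n\times n},
\]
and the entries of $G$ at the requested positions. The \emph{full oracle} also returns $\varphi(y)$. Its answer determines the germ of $\varphi$ at $y$, and hence every kind of derivative there. Both oracles determine the generalized Hessian used in \cite{LST}, namely
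\[
\cV(y)h:=\cB(\Omega\circ\cB^*h),
\]
where $\circ$ is the entrywise product and $\Omega$ is the $0$--$1$ indicator of the nonnegative entries of $G+\cB^*y$. A \emph{deterministic method} chooses each call as an arbitrary function of the previous answers. If it stops with an approximate solution, we regard it as calling the oracle at that point from then on.

We call $G$ \emph{regular} if \eqref{eq:dual} has a solution $\bar y$ with the following properties.
\begin{itemize}
\item[(R1)] $\norm{\bar y}\le n^{-2}$, and $|G_{ij}|\le 2/n$ for all $i,j$.
\item[(R2)] No entry of $G+\cB^*\bar y$ is zero.
\item[(R3)] For all $y,y'$ within distance $1/(8n)$ of $\bar y$, one has
\[
\tfrac n2 I\preceq\cV(y)\preceq 2nI\quad\mbox{and}\quad\cV(y')\preceq\tfrac32\cV(y)\qquad\mbox{on }\Range(\cB).
\]
\end{itemize}
By (R3), $\bar y$ is unique. Condition (R2) is strict complementarity. Together with (R3), it shows that $\cB$ maps the matrices supported within the support of $\Pi_{\Bn}(G)$ onto $\Range(\cB)$, which is the nondegeneracy condition of \cite[Theorem 3]{LST}. It also shows that this support is locally constant. Thus $\Pi_{\Bn}$ is differentiable at $G$, and its derivative $\cP_G$ is the orthogonal projector onto
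\begin{equation}\label{eq:face}
\{H\mid \cB H=0,\ H_{ij}=0\mbox{ whenever }\Pi_{\Bn}(G)_{ij}=0\}.
\end{equation}
This is the HS-Jacobian of \cite[Proposition 3]{LST}, and it is the only element of the Clarke generalized Jacobian.

\begin{proposition}\label{prop:upper}
A matrix with entries in $[-1,1]$ can be recovered from $n$ gradients of $\varphi$. If $G$ is regular, then the iteration $y^{j+1}=y^j-\frac4{5n}\nabla\varphi(y^j)$ with $y^0=0$ satisfies $\norm{y^j-\bar y}\le(3/5)^j\norm{\bar y}$.
\end{proposition}
\begin{proof}
Take $v=0$, $u_i=2$ and $u_{i'}=-2$ for $i'\ne i$. Projecting $y$ onto $\Range(\cB)$ does not change $\cB^*y$, and the column part of the gradient is $(G_{ij}+1)_j$. This reveals row $i$. For the second claim, write $\nabla\varphi(y)=\overline\cV(y-\bar y)$, where $\overline\cV$ is the average of $\cV$ over the segment from $\bar y$ to $y$, and apply (R1) and (R3).
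\end{proof}

\section{A family of projection problems with explicit solutions}\label{sec:family}

Let $k=2^w$ be the power of two with $n/16<k\le n/8$, and put
\[
\cA:=\{0,\dots,k-1\},\qquad d:=w+4,\qquad L:=\lfloor n/(24d)\rfloor,\qquad D:=n-\lfloor n/4\rfloor .
\]
The elements of $\cA$ are called \emph{addresses}. We also put
\begin{equation}\label{eq:kappa}
\kappa:=\begin{cases}n^{10}&\mbox{for the derivative oracle,}\\ 2^{2n^6}&\mbox{for the full oracle,}\end{cases}\qquad\rho:=\kappa^{-3}.
\end{equation}

The matrices below have $L$ levels, and level $l$ works on the scale $\rho^l$. The multipliers of a level encode an address $p$, which makes certain columns positive in exactly $p+1$ of $k$ shared rows. The sums of these columns read a table at $p$, and the value read fixes the address of the next level. The difficulty is that reading could change the multipliers of the shared rows on the scale of level $l$, which would swamp all later levels. The next lemma removes this effect exactly, at the cost of $w$ more columns.

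\begin{lemma}\label{lem:identity}
There are functions $\zeta_i,\theta_i:\cA\to\mathbb{Z}\cap[-k^2,k^2]$, $i=0,\dots,w$, with $\zeta_0(p)=2p$ and $\theta_0(a)=2a-1$, such that $\zeta_i(0)=0$ and $\zeta_i(p)\ne\theta_i(a)$ for all $i,p,a$, and
\[
\sum_{i=0}^w\big(\zeta_i(p)-\theta_i(a)\big)_+=:\sigma(a)\quad\mbox{does not depend on }p.
\]
\end{lemma}
\begin{proof}
Write $p_{[i]}:=\lfloor p/2^i\rfloor$ and $\lambda_i:=2\cdot4^i$. Let $j^*$ be the integer $j$ with its last binary digit flipped, and set $\zeta_{i+1}(p):=\lambda_i\,(p_{[i]})^*$. Fix $a$. We choose the thresholds so that the sum of the terms $0,\dots,i$ equals $f_i(p_{[i]})$, where $f_i:\mathbb{Z}\to\mathbb{Z}$ has the following property: its increments $f_i(j+1)-f_i(j)$ lie in $[0,\lambda_i]$, vanish for $j<a_{[i]}-1$, and equal $\lambda_i$ for $j>a_{[i]}$. This holds for $f_0(j)=(2j-2a+1)_+$.

Given $f_i$, let $\alpha:=a_{[i+1]}$ and $\gamma:=f_i(2\alpha+1)-f_i(2\alpha)$. Let $\theta_{i+1}(a)$ be $\lambda_i(2\alpha+1)-\gamma$, increased by one if $\gamma=0$ and decreased by one if $\gamma=\lambda_i$. This integer is not a multiple of $\lambda_i$, and it lies between $\lambda_i(2\alpha-1)$ and $\lambda_i(2\alpha+2)$. Put $g(j):=(\lambda_ij-\theta_{i+1}(a))_+$. At an even argument $2j$, both $g$ and $f_i$ have increment $0$, $\gamma$ or $\lambda_i$, according as $j<\alpha$, $j=\alpha$ or $j>\alpha$. Hence
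\[
f_i(2j)+g(2j+1)=f_i(2j+1)+g(2j)=:f_{i+1}(j),
\]
and the sum of the terms $0,\dots,i+1$ equals $f_{i+1}(p_{[i+1]})$. Each increment of $f_{i+1}$ is a sum of two increments of $f_i$ and two of $g$. All four vanish when $j<\alpha-1$ and equal $\lambda_i$ when $j>\alpha$. This completes the induction.

Finally, subtract $\zeta_i(0)$ from both $\zeta_i$ and $\theta_i$. The bounds follow from $\lambda_i2^{w-i}\le k^2$ for $i<w$.
\end{proof}

\subsection{The matrices}

The leading $\lfloor n/4\rfloor\times\lfloor n/4\rfloor$ submatrix is the \emph{core}. The remaining $D$ rows and $D$ columns are \emph{outer}. For $l=1,\dots,L$, level $l$ consists of $d$ blocks $K_{l,1},\dots,K_{l,d}$ of core columns:
\begin{itemize}
\item $K_{l,1},\dots,K_{l,w}$ and $K_{l,w+3}$ have one column each;
\item $K_{l,w+1}$ has $2d$ \emph{table columns} $T_{l,1},\dots,T_{l,d},T'_{l,1},\dots,T'_{l,d}$;
\item $K_{l,w+2}$ has one column $N_l$, and $K_{l,d}$ is empty.
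\end{itemize}
The core rows include $k$ \emph{hubs}, indexed by $\cA$, and $dL$ \emph{relays} $R_{l,s}$. So far at most $n/6$ rows and $n/8$ columns are used; the rest of the core is padding. The relay $R_{l,s}$ is \emph{linked} to $T_{l,s}$, $T'_{l,s}$, $N_l$ and all columns of $K_{l+1,s}$, where level $L+1$ means level $1$. Let $\beta_s:=|K_{l,s}|$, and let $\nu_s$ be the number of links of a column in $K_{l,s}$. Thus $\nu_{w+1}=2$, $\nu_{w+2}=d+1$, and $\nu_s=1$ otherwise.

For an address $p$, define $z(p),\Lambda(p)\in\Re^d$ by
\[
\begin{aligned}
z_s(p)&:=2d\,\zeta_s(p),&\Lambda_s(p)&:=2d\sum_{a\in\cA}(\zeta_s(p)-\theta_s(a))_+\qquad(s\le w),\\
z_{w+1}(p)&:=2p,&\Lambda_{w+1}(p)&:=\sum_{a\in\cA}(\zeta_0(p)-\theta_0(a))_+,
\end{aligned}
\]
together with $z_{w+2}(p):=-4p$, $z_d(p):=0$, and $\Lambda_s(p):=0$ for $s>w+1$. The remaining entry $z_{w+3}(p)$ is chosen so that $\sum_s\beta_sz_s(p)=0$. Next define vectors $m(p)$, $\Delta(p)$ and $\tau(p,p')$ in $\Re^d$ by
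\begin{align}
m_s(p)&:=\Lambda_s(0)-\Lambda_s(p)-(D+\nu_s)z_s(p)\quad(s<d),\qquad m_d(p):=-\sum_{s<d}m_s(p),\label{eq:m}\\
\Delta_s(p)&:=-(D+3+\beta_s)m_s(p)-\beta_sz_s(p),\label{eq:Delta}\\
\tau(p,p')&:=-\rho\big[(D+3+p)\Delta(p')+2m(p')\big].\label{eq:tau}
\end{align}
By Lemma \ref{lem:identity}, $\sum_s\beta_s\Lambda_s(p)$ does not depend on $p$. Therefore
\[
\sum_s\beta_sm_s(p)=-\sum_s\beta_s(\nu_s-1)z_s(p)=-(2d\cdot2p-d\cdot4p)=0 .
\]
It follows that the entries of each of $m(p)$, $\Delta(p)$ and $\tau(p,p')$ sum to zero. We also have $z(0)=m(0)=0$, and the crude bounds
\begin{equation}\label{eq:bounds}
\norm{z(p)}_\infty\le n^3,\qquad\norm{\Lambda(p)}_\infty\le n^4,\qquad\norm{m(p)}_\infty\le n^5,\qquad\norm{\tau(p,p')}_\infty\le\rho n^8 .
\end{equation}

A \emph{table} $t$ is a family of vectors $t_{l,a}\in[-1/4,1/4]^d$, for $1\le l\le L$ and $a\in\cA$, each of which has entries summing to zero. We set $t_{l,-1}:=0$. Given two tables $t$ and $t'$, the core of the matrix $G(t,t')$ has the entries
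\[
\begin{array}{ll}
1/n&\mbox{on every link},\\[2pt]
-2d\rho^l\theta_s(a)&\mbox{in hub $a$ and the column of $K_{l,s}$, for $s\le w$},\\[2pt]
\rho^l\big(t_{l,a,s}-t_{l,a-1,s}-\theta_0(a)\big)&\mbox{in hub $a$ and column $T_{l,s}$},\\[2pt]
\rho^l\big(t'_{l,a,s}-t'_{l,a-1,s}-\theta_0(a)\big)&\mbox{in hub $a$ and column $T'_{l,s}$},\\[2pt]
-1/n&\mbox{everywhere else}.
\end{array}
\]
Assign to each core row and core column a number $\omega\in[0,1/4]$ as follows:
\begin{equation}\label{eq:omega}
\omega:=\begin{cases}
2d\,\sigma(a)\sum_{l=1}^L\rho^l&\mbox{for hub }a,\\
(3+\beta_s)/n&\mbox{for the relay }R_{l,s},\\
\nu_s/n+\rho^l\Lambda_s(0)&\mbox{for a column of }K_{l,s},\\
0&\mbox{for padding}.
\end{cases}
\end{equation}
The $D$ entries of that row or column outside the core are all $(1-\omega)/D$. The remaining $D\times D$ block is constant, and its value makes every outer column of $G(t,t')$ sum to one. All entries outside the core lie in $[2/(3n),2/n]$, and they do not depend on the tables.

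\subsection{The solutions}

A \emph{path} is a sequence of addresses $p_1,\dots,p_{L+1}$ with $p_1=p_{L+1}=0$. The tables \emph{realize} it if
\begin{equation}\label{eq:realize}
t_{l,p_l}+t'_{l,p_l}=\tau(p_l,p_{l+1}),\qquad l=1,\dots,L .
\end{equation}
Nothing is required of the tables away from the path.

\begin{proposition}\label{prop:solution}
Suppose that $t$ and $t'$ realize a path. Then $G=G(t,t')$ is regular, and the optimal multiplier of $N_l$ is $-4\rho^lp_l$. The entry of $\Pi_{\Bn}(G)$ in hub $a$ and column $T_{l,1}$ is positive if and only if $a\le p_l$. All its entries outside the core are positive.
\end{proposition}
\begin{proof}
Define
\begin{equation}\label{eq:delta}
\delta_l:=-\frac{t_{l,p_l}+\rho\, m(p_{l+1})}{D+3+p_l},\qquad
\delta'_l:=-\frac{t'_{l,p_l}+\rho\, m(p_{l+1})}{D+3+p_l}.
\end{equation}
Both vectors lie in $[-1/4,1/4]^d$ and have entries summing to zero. By \eqref{eq:tau} and \eqref{eq:realize}, $\delta_l+\delta'_l=\rho\Delta(p_{l+1})$. Let $\bar y=(u;v)$ give the multiplier $\rho^{l+1}m_s(p_{l+1})$ to $R_{l,s}$ and the multiplier $\rho^lz_s(p_l)$ to the columns of $K_{l,s}$, with $\rho^l\delta_{l,s}$ added at $T_{l,s}$ and $\rho^l\delta'_{l,s}$ added at $T'_{l,s}$. All other multipliers are zero. Then $e^Tu=e^Tv=0$, and (R1) follows from \eqref{eq:bounds}.

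Consider the signs of $G+\cB^*\bar y$. The links and the entries outside the core are positive, and the entries $-1/n$ remain negative. In hub $a$, the entry in $K_{l,s}$ for $s\le w$ is $2d\rho^l(\zeta_s(p_l)-\theta_s(a))\ne0$. An entry in a table column differs from $\rho^l(2p_l-2a+1)$ by at most $\frac34\rho^l$, so it is positive for $a\le p_l$ and negative otherwise. This gives (R2).

Let $X:=(G+\cB^*\bar y)_+$. Define the \emph{load} of a core row or column as $D$ times its multiplier plus the sum of its entries of $X$ inside the core. The row or column of $X$ sums to one exactly when its load is $\omega$. This is clear for padding, and we check the other cases. The links from level $L$ to level $1$ need no separate treatment, since $z(0)=m(0)=0$.

In hub $a$, the $2d$ table entries of a level have a common sign, and the terms involving $t,t',\delta,\delta'$ cancel in their sum. So level $l$ contributes $2d\rho^l\sigma(a)$ by Lemma \ref{lem:identity}, as required.

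The load of $R_{l,s}$ is
\[
\frac{3+\beta_s}{n}+\rho^{l+1}\big[(D+3+\beta_s)m_s(p_{l+1})+\beta_sz_s(p_{l+1})\big]
+\rho^l\big[2p_l+2p_l-4p_l+\delta_{l,s}+\delta'_{l,s}\big].
\]
The last two terms cancel by \eqref{eq:Delta}.

The load of a column of $K_{l,s}$ with $s\ne w+1$ is
\[
\frac{\nu_s}{n}+\rho^l\big[(D+\nu_s)z_s(p_l)+m_s(p_l)+\Lambda_s(p_l)\big]=\frac{\nu_s}{n}+\rho^l\Lambda_s(0),
\]
by \eqref{eq:m}. For $N_l$ we have used that the multipliers of $R_{l,1},\dots,R_{l,d}$ sum to zero. The load of $T_{l,r}$ is the same expression with $s=w+1$, plus
\[
\rho^l\Big[(D+2)\delta_{l,r}+\rho\, m_r(p_{l+1})+\sum_{a=0}^{p_l}\big(\delta_{l,r}+t_{l,a,r}-t_{l,a-1,r}\big)\Big],
\]
which vanishes by \eqref{eq:delta}. The column $T'_{l,r}$ is treated in the same way.

Since $e^Tu=0$, the outer columns of $X$ sum to one. So all columns and all core rows sum to one, and hence so do the outer rows, which are identical. Thus $\nabla\varphi(\bar y)=0$ and $X=\Pi_{\Bn}(G)$.

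It remains to prove (R3). For $h\in\Range(\cB)$ we have $n\norm h^2\le\norm{\cB^*h}^2\le2n\norm h^2$. Moreover, an $r\times r'$ submatrix of $\cB^*h$ has squared norm at most $(r+r')\norm h^2$. Within distance $1/(8n)$ of $\bar y$, all entries of $\cB^*y$ are smaller than $1/(2n)$ in absolute value. So the entries of $G+\cB^*y$ outside the core stay positive, which gives $\inprod{h}{\cV(y)h}\ge\frac n2\norm h^2$. Only entries in the hubs and the columns of the levels can change sign. Hence $\cV(y')\preceq\cV(y)+\frac n4I\preceq\frac32\cV(y)$ on $\Range(\cB)$.
\end{proof}

\section{Perturbations that preserve the answers of the oracle}\label{sec:perturb}

From now on $t'$ will be fixed and only $t$ will vary. We write $t=t(x)$, where $x$ collects the coordinates $t_{l,a,s}$ with $s<d$. The $d-1$ coordinates with the same $(l,a)$ form a \emph{cell}, and cells are ordered lexicographically. The entries of $G$ in the hubs and the columns $T_{l,s}$ are called \emph{hidden}. They are the only entries that depend on $x$, they do not depend on $t'$, and there are $kdL\le n^2/100$ of them. The vector $x$ will stay in a box
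\[
\cX:=\{x\mid\norm{x-x^0}_\infty\le1/\kappa\},\qquad\mbox{where }\norm{x^0}_\infty\le1/n .
\]

A \emph{linear test} is a function $x\mapsto\sum_{(i,j)\in S}G_{ij}(x)$, where $S$ is a set of hidden entries. Up to a factor and an additive constant, each coordinate of $x$ is a linear test, since the entries of $T_{l,s}$ telescope. To \emph{freeze} a cell means to add these $d-1$ tests to a list. For the full oracle we also use \emph{quadratic tests} $x\mapsto\rho^{-l}\sum_{(i,j)\in S}G_{ij}(x)^2$, where $S$ is a set of hidden entries of a single level $l$.

For a list $\cF$ of tests, let $M_\cF(x)$ be its Jacobian with respect to the scaled variables $\xi_{l,a,s}:=\rho^lx_{l,a,s}$. A variable occurs in at most four hidden entries, at most twice with each sign. So the row of a linear test is a constant integer vector with entries in $[-2,2]$. The entries in the row of a quadratic test are affine functions of $x$ with integer coefficients. On $\cX$ they are bounded by $2n$ and are $2n$-Lipschitz in the maximum norm.

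Given $y=(u;v)$, we call a hidden entry $(i,j)$ of level $l$ \emph{critical} if
\[
|G_{ij}(x^0)+u_i+v_j|\le n^{-9}\rho^l .
\]
On $\cX$ this entry moves by at most $2d\rho^l/\kappa\le n^{-9}\rho^l$. Hence a noncritical entry of $G+\cB^*y$ has the same sign for all $x\in\cX$.

\begin{lemma}\label{lem:base}
The center $x^0$ can be chosen so that the following statements hold.
\begin{itemize}
\item[\rm(a)] Every $y$ has at most $2n$ critical entries.
\item[\rm(b)] For the full oracle, every minor of every $M_\cF(x)$ either vanishes identically or has absolute value between $2^{-n^6-1}$ and $2^{n^3}$ throughout $\cX$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q:=2^{2n^4}$. Choose the differences $x^0_{l,a,s}-x^0_{l,a-1,s}$ independently and uniformly from $\{i/(Qn^2)\mid i=1,\dots,Q\}$. Then $\norm{x^0}_\infty\le1/n$.

(a) View the hidden entries as edges of a bipartite graph on at most $n/6$ rows and columns. The multipliers cancel in the alternating sum along a cycle. So, on a cycle of critical entries whose smallest level is $l$, the alternating sum of $G(x^0)$ is at most $n^{-8}\rho^l/6$ in absolute value.

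Fix a set of $n$ entries in the columns $T_{l,s}$ with $s<d$. Build a spanning forest of this set greedily, in order of decreasing level. At least $n/2$ entries are left out, and each of them closes a cycle on which its own level is the smallest. Condition on the values in the forest. If some $y$ makes the whole set critical, then the random difference of each omitted entry lies in a fixed interval of length $n^{-8}/3$. These are independent events of probability at most $n^{-6}$. There are at most $n^{2n}$ sets. So, with probability at least $1-n^{-n}$, no $y$ has $n$ critical entries in these columns.

The critical entries in the columns $T_{l,d}$ form a forest. Indeed, a cycle with smallest level $l$ would contain exactly two entries of that level. They have opposite signs in the alternating sum and differ by at least $\rho^l$, while the other entries contribute at most $n^2\rho^{l+1}$. This contradicts the bound above, and (a) follows.

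(b) There are at most $2^{n^2}$ tests and at most $n^2/100$ variables, hence at most $2^{n^4}$ minors up to sign. Each is an integer polynomial of degree at most $n^2/100$ in the random differences. By the Schwartz--Zippel lemma \cite{Sch}, a nonzero polynomial of degree $r$ vanishes at our random point with probability at most $r/Q$. So, with probability at least $1-n^22^{-n^4}$, no nonzero minor vanishes at $x^0$. Clearing denominators then shows that its absolute value there is at least $(Qn^2)^{-n^2/100}\ge2^{-n^6}$. On $\cX$, a minor of order $r$ and its Lipschitz constant are both at most $r\cdot r!\,(2n)^r\le2^{n^3}$. Since $\kappa=2^{2n^6}$, (b) follows.
\end{proof}

Fix such an $x^0$. A call determines three sets of hidden entries: the critical ones, the requested ones, and the set $S_+$ of noncritical ones that are positive in $G+\cB^*y$. Let $S_-$ consist of the other noncritical hidden entries. The \emph{tests of the call} are
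\begin{itemize}
\item each critical entry and each requested hidden entry;
\item the sum over $S_+$ in each hub and in each column $T_{l,s}$;
\item for the full oracle, the quadratic test on $S_-$ in each level.
\end{itemize}

\begin{lemma}\label{lem:call}
A call has at most $4n$ tests, and at most $n^{3n-1}$ different lists of tests arise from calls. If the tests of a call agree at $x,x'\in\cX$, then the oracle gives it the same answer for $G(t(x),t')$ and $G(t(x'),t')$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:base}(a). The critical set and $S_+$ are determined by the signs of $2kdL$ affine functions of at most $n/6$ multipliers. Since $H$ affine functions on $\Re^r$ have at most $(2H+1)^r$ sign vectors, there are at most $n^{n/3}$ possibilities. There are at most $n^{2n}$ sets of requested hidden entries.

The tests determine the signs, the gradient and the requested entries. An entry contributes $G_{ij}(u_i+v_j)+\frac12(u_i+v_j)^2$ to $\varphi(y)$ if it is positive in $G+\cB^*y$, and $-\frac12G_{ij}^2$ otherwise. So, for the full oracle, the tests also determine $\varphi(y)$.
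\end{proof}

A cell is \emph{free} for a list $\cF$ if, for each of its coordinates $i$, there is a Lipschitz vector field $g^i$ on $\cX$ with
\begin{equation}\label{eq:free}
M_\cF(x)g^i(x)=0,\qquad g^i_i(x)=1,\qquad\norm{g^i(x)}_\infty\le\kappa,
\end{equation}
whose other nonzero coordinates all lie in earlier cells. A free cell can thus be changed without changing the tests, at the price of a correction to earlier cells. A cell that is free for a list is free for every sublist.

\begin{proposition}\label{prop:free}
To each list $\cF$ of at most $n^2/8$ tests one can assign a set $Z(\cF)$ of cells with the following properties.
\begin{itemize}
\item[\rm(a)] $|Z(\cF)|\le2|\cF|$, and $Z(\cF)\subseteq Z(\cF')$ whenever $\cF\subseteq\cF'$.
\item[\rm(b)] If $f\le n/4$ coordinates of $x$ are added to $\cF$ as tests, then all but at most $2f$ cells outside $Z(\cF)$ are free for the enlarged list.
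\end{itemize}
\end{proposition}
\begin{proof}
Consider first the full oracle. Order the columns of $M_\cF(x)$ by cells, and call a column a pivot if it is not in the span of its predecessors. By Lemma \ref{lem:base}(b), the pivots are the same for all $x\in\cX$. Let $Z(\cF)$ be the set of cells that contain a pivot. A column in any other cell is a unique combination of pivots in earlier cells. By Cramer's rule, the coefficients are smooth on $\cX$ and are bounded by $2^{n^3+n^6+1}\le\kappa$, so that cell is free. Adding a row keeps all pivots and creates at most one more. This proves (a) and (b).

For the derivative oracle we use Siegel's lemma in the following form. An $r\times2r$ integer matrix with entries bounded by an integer $A\ge1$ has a nonzero integer null vector with entries bounded by $H:=4rA$. Indeed, the $(H+1)^{2r}$ vectors in $\{0,\dots,H\}^{2r}$ have at most $(4rAH+1)^r=(H^2+1)^r$ images, so two of them have the same image.

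Call an integer null vector $g$ of $M_\cF$ a \emph{witness} for the coordinate $i$ if $g_i\ne0$, $\norm g_\infty\le n^2$, and its other nonzero coordinates lie in earlier cells. Let $Z(\cF)$ be the set of cells that have a coordinate without a witness. This set grows with $\cF$, and it is empty if $\cF$ is. Suppose that it contains $2|\cF|>0$ cells, and choose a coordinate without a witness in each. Siegel's lemma gives a null vector supported on these coordinates with entries at most $8|\cF|\le n^2$. It is a witness for its last nonzero coordinate, a contradiction. This proves (a).

Claim (b) is clear for $f=0$. Otherwise, suppose that $2f$ cells outside $Z(\cF)$ are not free for the enlarged list. In each of them choose a coordinate for which no field as in \eqref{eq:free} exists, together with a witness for it. By Siegel's lemma, a nontrivial integer combination of these witnesses, with coefficients at most $4fn^2\le n^3$, vanishes on the $f$ added coordinates. Its entries are at most $n^6$. In the last cell where it is nonzero, it is nonzero only at the chosen coordinate. Dividing by that integer gives a constant field as in \eqref{eq:free}, a contradiction.
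\end{proof}

\section{Lower bounds for the dual solution and the HS-Jacobian}\label{sec:lower}

Let $\pi_1,\dots,\pi_{L-1}$ be permutations of $\cA$, and let $\pi_L(a):=0$ for all $a$. We fix the second table as
\begin{equation}\label{eq:default}
t'_{l,a}:=\tau(a,\pi_l(a))-t_{l,a}(x^0).
\end{equation}
In view of \eqref{eq:realize}, a cell $(l,a)$ that still has its initial value sends the path on to the address $\pi_l(a)$.

\subsection{The choice of the path}

The adversary keeps the end of the path in a free cell. After seeing a call, it redirects that cell so that the path reaches a cell that is still free once the call is answered. The cells passed on the way must be frozen, because \eqref{eq:realize} has to hold exactly. The procedure below selects the path; the corresponding changes of $x$ are made in the proof of Theorem \ref{thm:main}.

\medskip
\centerline{\fbox{\parbox{0.96\textwidth}{
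{\bf Algorithm {\sc Path}: The adversary's choice of addresses.}\\[4pt]
Set $\ell_0=1$, $p_1=0$ and $\cF_0=\emptyset$. The input of round $j=1,2,\dots$ is the list of tests of a call and one \emph{excluded} address. Write $\ell=\ell_{j-1}$.
\begin{description}
\item[Step 1.] Form $\cF_j^+$ from $\cF_{j-1}$ by adding the tests of the call and freezing the cell $(\ell,p_\ell)$.
\item[Step 2.] For each \emph{candidate} $a\in\cA$, put $a_{\ell+1}:=a$ and $a_{l+1}:=\pi_l(a_l)$ for $l>\ell$. Form $\cF_{a,l}$ from $\cF_j^+$ by freezing the cells $(l',a_{l'})$ with $\ell<l'<l$.
\item[Step 3.] Inspect the levels $l=\ell+1,\dots,L$ in order. Accept $l$ if $(l,a_l)$ is free for $\cF_{a,l}$ for some candidate $a$ other than the excluded address, and reject $l$ otherwise. If all levels are rejected, stop.
\item[Step 4.] At the first accepted level $l$, take the smallest such $a$. Set $\ell_j:=l$, $\cF_j:=\cF_{a,l}$, and $p_{l'}:=a_{l'}$ for $\ell<l'\le l$.
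\end{description}
}}}
\medskip

Freezing the cells of a candidate may destroy the freedom of its very next cell, and this could happen for all candidates at every level. The next lemma rules this out. The reason is that the calls of a method have too few possible lists of tests to keep track of random permutations.

\begin{lemma}\label{lem:path}
Let $q:=\lfloor L/1200\rfloor$. The permutations can be chosen so that, for all inputs and all $1\le j\le q$, round $j$ accepts a level $\ell_j<1200j$.
\end{lemma}
\begin{proof}
The lists formed in round $j\le q$ have at most $4nj+dL\le5nj\le n^2/8$ tests, so Proposition \ref{prop:free} applies. Suppose that level $l$ is inspected in round $j$. Let $E_{a,l}$ be the set of cells of level $l$ that lie outside $Z(\cF_j^+)$ and are not free for $\cF_{a,l}$. Call the level \emph{light} if it is not the first one inspected in its round, and
\begin{equation}\label{eq:light}
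Z(\cF_j^+)\mbox{ has at most $k/4$ cells in level $l$},\qquad\sum_{a\in\cA}|E_{a,l}|\le k^{3/2}/4 .
\end{equation}

Fix the inputs, and choose the permutations independently and uniformly. The permutations $\pi_1,\dots,\pi_{l-2}$ determine whether level $l$ is inspected and light. If it is, they also determine the sets in \eqref{eq:light} and the addresses $a_{l-1}$. Conditionally on them, $a\mapsto a_l$ is a uniform permutation.

Suppose that a light level is rejected. One candidate is excluded, at most $k/4$ land in $Z(\cF_j^+)$, and at most $k/4-1$ have $|E_{a,l}|>\sqrt k$. So at least $k/2$ candidates land in their own set $E_{a,l}$ of size at most $\sqrt k$. The conditional probability of this is at most
\[
2^k\Big(\frac{\sqrt k}{k/2}\Big)^{k/2}=\Big(\frac8{\sqrt k}\Big)^{k/2}\le n^{-n/100}.
\]
Hence the first $j$ rounds reject $400j$ or more light levels with probability at most $2^Ln^{-4nj}$. By Lemma \ref{lem:call}, these rounds have at most $n^{3nj}$ possible inputs, and the set of possible inputs does not depend on the permutations. Since $\sum_{j\ge1}2^Ln^{-nj}<1$, we can fix permutations such that, for all inputs and all $j\le q$, the first $j$ rounds reject fewer than $400j$ light levels.

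If the conclusion fails for $j$, then the first $j$ rounds inspect all the levels $2,\dots,1200j$. We count these levels. At most $2j$ are first in their round or accepted, and fewer than $400j$ are light and rejected. The lists $\cF_1^+,\cF_2^+,\dots$ are increasing. So, by Proposition \ref{prop:free}(a), at most $10nj/(k/4)\le640j$ levels violate the first condition in \eqref{eq:light}.

Finally, consider a round that inspects $\lambda$ of these levels. Apply Proposition \ref{prop:free}(b) to the list $\cF_{a,l}$ at the last of them. This gives $\sum_l|E_{a,l}|\le2d\lambda$ for every candidate $a$. So at most $8d\lambda/\sqrt k$ of these $\lambda$ levels violate the second condition in \eqref{eq:light}. Over all rounds this amounts to at most $j$ levels. The total is at most $1043j<1200j-1$, a contradiction.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and, for each sufficiently large $n$, an integer $q\ge cn/\log n$ with the following property. For every deterministic method that uses the derivative oracle or the full oracle, there are regular matrices $G^0,G^1\in\Re^{n\times n}$ that give the same answers to its first $q$ calls and satisfy {\rm(a)} and {\rm(b)}.
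\begin{itemize}
\item[\rm(a)] If $y^1,\dots,y^q$ are the points of these calls and $\bar y$ is the dual solution for either matrix, then for $j=1,\dots,q$,
\[
\norm{y^j-\bar y}\ge\begin{cases}n^{-Cj}&\mbox{for the derivative oracle,}\\ 2^{-Cn^6j}&\mbox{for the full oracle.}\end{cases}
\]
\item[\rm(b)] There is a matrix $E$ with one entry equal to one and all others zero such that $\inprod{E}{\cP_{G^0}E}=0$ and $\inprod{E}{\cP_{G^1}E}\ge0.9$. In particular, $q$ calls do not suffice to approximate the HS-Jacobian within $0.4$ in the operator norm.
\end{itemize}
\end{theorem}
\begin{proof}
Take $q$ and the permutations from Lemma \ref{lem:path}, take $t'$ from \eqref{eq:default}, and start with $x=x^0$. We run one round of Algorithm {\sc Path} for each call. After round $j$, the vector $x$ will agree with $x^0$ on all levels $l\ge\ell_j$, and \eqref{eq:realize} will hold for all $l<\ell_j$. The cell $(\ell_j,p_{\ell_j})$ is free for $\cF_j$ by construction. All of this is trivially true for $j=0$.

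Let call $j$ be made at $y^j$, and write $\ell=\ell_{j-1}$. Exclude an address $a$ for which $-4\rho^{\ell+1}a$ is closest to the multiplier of $N_{\ell+1}$ in $y^j$, and run round $j$. Put
\[
\eta:=\tau(p_\ell,p_{\ell+1})-\tau(p_\ell,\pi_\ell(p_\ell)).
\]
Let $g^1,\dots,g^{d-1}$ be the fields \eqref{eq:free} of the cell $(\ell,p_\ell)$ for the list $\cF_{j-1}$. Move $x$ for unit time along the solution of
\begin{equation}\label{eq:flow}
\dot\xi=\rho^\ell\sum_{s<d}\eta_s\,g^s(x),
\end{equation}
and then answer call $j$ according to the matrix $G(t(x),t')$.

Only levels $l\le\ell$ move, so \eqref{eq:bounds} gives $\norm{\dot x}_\infty\le2d\rho n^8\kappa$. In $q+1$ such moves, $x$ travels at most $n^9\kappa^{-2}<1/\kappa$. Hence the solution exists and stays in $\cX$. It keeps every test in $\cF_{j-1}$ constant. In particular it does not change the cells $(l,p_l)$ with $l<\ell$ and, by Lemma \ref{lem:call}, it does not change the answers to the earlier calls. It adds exactly $\eta$ to $t_{\ell,p_\ell}$, which gives \eqref{eq:realize} for $l=\ell$. For $\ell<l<\ell_j$, equation \eqref{eq:realize} holds by \eqref{eq:default}. This completes round $j$.

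After round $q$, let $\ell=\ell_q<L$. Make one more move \eqref{eq:flow} with the fields for $\cF_q$, using either $p_{\ell+1}=0$ or $p_{\ell+1}=1$. Continue the path by $p_{l+1}=\pi_l(p_l)$ for $l>\ell$. This gives two matrices $G^0$ and $G^1$ that are consistent with all $q$ answers. In both cases the tables realize a path, so both matrices are regular by Proposition \ref{prop:solution}.

The address chosen in round $j$ for level $\ell_{j-1}+1$ is not the excluded one. Comparing the multipliers of $N_{\ell_{j-1}+1}$, we obtain
\[
\norm{y^j-\bar y}\ge2\rho^{\ell_{j-1}+1}\ge\kappa^{-3600j}.
\]
By \eqref{eq:kappa}, this proves (a).

For (b), let $E$ mark the entry in hub $1$ and column $T_{\ell+1,1}$. By Proposition \ref{prop:solution}, this entry is zero in $\Pi_{\Bn}(G^0)$ and positive in $\Pi_{\Bn}(G^1)$. Thus $\cP_{G^0}E=0$. Let $H$ equal $1$ at this entry, $-1/D$ at the entries of its row and column outside the core, $1/D^2$ on the outer $D\times D$ block, and zero elsewhere. Then $H$ lies in the space \eqref{eq:face} for $G^1$. Therefore
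\[
\inprod{E}{\cP_{G^1}E}\ge\inprod{E}{H}^2/\norm H^2=(1+1/D)^{-2}\ge0.9 .\qedhere
\]
\end{proof}

\begin{remark}
Let $0<\epsilon\le1/2$. By Theorem \ref{thm:main} and Proposition \ref{prop:upper}, the least number of calls to the derivative oracle with which a deterministic method can guarantee $\norm{y-\bar y}<\epsilon$ on all regular matrices lies between
\[
c'\,\frac{\min\{n,\log(1/\epsilon)\}}{\log n}-1\qquad\mbox{and}\qquad C'\min\{n,\log(1/\epsilon)\},
\]
where $c',C'>0$ are absolute constants. The upper bound uses gradients only. For the full oracle, $\Omega(n/\log n)$ calls are needed at $\epsilon=2^{-Cn^7}$, where $\log\log(1/\epsilon)=O(\log n)$. So neither oracle admits a deterministic bound of the form $n^{1-\gamma}(\log\log(1/\epsilon))^{O(1)}$ with $\gamma>0$.
\end{remark}

We finally return to Algorithm {\sc Ssncg1} of \cite{LST}. At a point $y$, it applies the CG method, started at zero, to
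\[
(\cV(y)+\varepsilon I)h=-\nabla\varphi(y).
\]
Both $\varepsilon\ge0$ and the residual tolerance are functions of $\norm{\nabla\varphi(y)}$, and we take the first CG iterate $h$ that meets the tolerance. The algorithm then backtracks from $\alpha=1$ until $\varphi(y+\alpha h)\le\varphi(y)+\mu\alpha\inprod{\nabla\varphi(y)}{h}$. Although this test uses function values, the stronger bound of Theorem \ref{thm:main}(a) applies.

\begin{theorem}\label{thm:ssncg}
Let $n$, $q$ and $C$ be as in Theorem \ref{thm:main}, and fix the parameters of {\sc Ssncg1} with $\mu\le1/4$. There is a regular matrix on which the algorithm, started at $y^0=0$, accepts every unit step and satisfies
\[
\norm{y^j-\bar y}\ge n^{-C(j+1)},\qquad j=0,\dots,q-1 .
\]
\end{theorem}
\begin{proof}
The variant that always takes $\alpha=1$ makes one call to the derivative oracle per iteration, so Theorem \ref{thm:main} applies to it. It suffices to show that it coincides with {\sc Ssncg1} on every regular matrix.

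Let $r:=\norm{\bar y}$. Assume that $\norm{y-\bar y}\le2r$ and $\varphi(y)\le\varphi(0)$, as is true for $y=0$. A CG iterate satisfies $\inprod{\nabla\varphi(y)}{h}=-\inprod{h}{(\cV(y)+\varepsilon I)h}$. By (R3), this gives $\norm h\le\frac2n\norm{\nabla\varphi(y)}\le8r$. So the segment from $y$ to $y+h$ lies within distance $10r\le1/(8n)$ of $\bar y$, and (R3) yields
\[
\varphi(y+h)-\varphi(y)\le\inprod{\nabla\varphi(y)}{h}+\tfrac34\inprod{h}{\cV(y)h}\le\tfrac14\inprod{\nabla\varphi(y)}{h}.
\]
Hence the unit step is accepted. Moreover, $\frac n4\norm{y+h-\bar y}^2\le\varphi(0)-\varphi(\bar y)\le nr^2$, so the assumption also holds at $y+h$.
\end{proof}

\begin{remark}
The matrix in Theorem \ref{thm:ssncg} satisfies the hypotheses of \cite[Theorem 3]{LST}, so the iterates do converge superlinearly in the end. Nondegeneracy, strict complementarity, good conditioning and acceptance of unit steps together do not make this happen before $\Omega(n/\log n)$ iterations.
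\end{remark}

\section{Conclusion}

We have determined, up to a factor $\log n$, how many evaluations of the dual function and its first and second order derivatives a deterministic method needs in order to compute the dual solution or the HS-Jacobian of the projector over the Birkhoff polytope. Even for regular matrices, the number is nearly that needed to read the matrix one row at a time. The hard matrices contain many widely separated scales, so there is no conflict with the small iteration counts observed in \cite{LST}.

Three questions remain open. We do not know whether the factor $\log n$ can be removed, whether the bound $n^{-Cj}$ holds for every method that uses exact function values, or whether randomized methods obey the same lower bounds.

\end{document}
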